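# Additive and Relative Bounds on the Margin Moments of Majority Votes Aligned on a Learned Prior

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm P-MinCq learns a weighted majority vote by minimizing the C-bound, a function of the first two moments of the margin. Bellet et al. (2014) bound the deviations of these moments for bounded voters built from $k$ of the $m$ i.i.d. training examples. Their bounds have order $\sqrt{(k+\ln(m/\delta))/m}$ and require the weights of the compression sequences to be fixed in advance. We allow the prior, including the compression sequences, to be learned from the same sample. The role of $k$ is then played by the *mean usage*, which measures how the prior reacts to deletions. It is at most the compression size for fixed priors and for mixtures of stable compression schemes.

For all aligned posteriors, we bound both deviations by $O(k/m+\sqrt{\ln(e/\delta)/m})$, which is the optimal order. We also prove a relative bound on the second moment. At fixed confidence, it makes the empirical C-bound reliable once the margin is large compared with $\sqrt{(k+1)/m}\,\ln m$. For $1\le k=o(m)$, this threshold is optimal over learned priors up to the logarithm, and we remove the logarithm when $k\ge\sqrt m$.

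## 1 Introduction

The C-bound (Lacasse et al., 2007) controls the risk of a majority vote through the first two moments of its margin. MinCq (Laviolette et al., 2011) minimizes its empirical value by quadratic programming. P-MinCq (Bellet et al., 2014) does so over distributions *aligned* on an arbitrary prior: the prior fixes the total weight of each voter and its negation, and the learner divides this weight between the two. The main theorem of Bellet et al. shows that both empirical moments converge uniformly over aligned distributions, even when voters are reconstructed from training examples. Germain et al. (2015) give bounds of the same order.

That theorem has three limitations. First, alignment freezes the distribution of the indices from which voters are built. The theorem therefore does not cover prototypes selected by looking at the sample, or a prior fitted to it. Second, the compression size $k$ costs $\sqrt{k/m}$. Third, the error on the second moment does not shrink with that moment, although P-MinCq is run with small margins $\mu$. To certify the C-bound through this theorem, one may need $m$ of order $k/\mu^4$.

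In this paper, we address all three. We attach to any rule for learning a prior a sample-dependent number $k_S$, its mean usage, which extends the compression size. For bounded voters and aligned posteriors, we bound both deviations by a term linear in $k_S/m$ plus a sampling term free of $k_S$ and $\ln m$. We then prove a relative bound on the second moment, which lowers the sample size requirement to order $(k_S+1)\ln^2m/\mu^2$. Lower bounds complement both results.

The closest work on data-selected compression sets concerns *stable* schemes (Bousquet et al., 2020). For one classifier and the binary loss, Hanneke and Kontorovich (2021) bound the deviation by $O(\sqrt{(k+\ln(1/\delta))/m})$. Campi and Garatti (2023) obtain sharper risk bounds by adding the misclassified examples to the compression set. Paccagnan and Tirlea (2026) show that the underlying inequality is tight, and Garatti and Campi (2026) establish a remainder $O(1/\sqrt m)$ uniformly in $k$. The shape $k/m+1/\sqrt m$ for one stable scheme and a binary loss is thus due to these authors.

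For real-valued losses and general schemes, the bounds of Bazinet et al. (2025) contain a term $\ln\binom mk$. Dziugaite and Roy (2018) and Rivasplata et al. (2020) allow differentially private priors, a condition that voters storing their examples generally violate. Foster et al. (2019) treat bagging with learned bounded weights, but their Rademacher bound has a term of order $k/\sqrt m$ at stability $k/m$. Our contribution is the control of both moments, uniformly over votes and under one condition on the prior, and in particular the relative control of the second moment.

Section 2 recalls the known guarantees. Section 3 defines learned priors and their usage. Section 4 states the new bounds and discusses their optimality, and Section 5 applies them to nearest neighbor voters. The proofs are in the appendices.

## 2 Notations and Background

### 2.1 Preliminaries

Let $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from a distribution $D$ on $\mathcal Z=\mathcal X\times\{-1,+1\}$. For $J\subseteq[m]=\{1,\dots,m\}$, let $S_J=(z_i)_{i\in J}$. We write $\mathbf E_D\phi$ and $\mathbf E_S\phi$ for the true and empirical means of a function $\phi$ on $\mathcal Z$. All functions and kernels are assumed measurable.

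Voters are indexed by a space $\mathcal U$ of *descriptions*. Each $u\in\mathcal U$ determines a voter $h_u:\mathcal X\to[-B,B]$. In sample compression, $u$ consists of an index sequence $\mathbf j$, the examples $S_{\mathbf j}$ and a message. A *posterior* is a distribution $Q$ on $\mathcal U\times\{-1,+1\}$, where $(u,s)$ stands for the voter $sh_u$. Its marginal on $\mathcal U$ is denoted by $\bar Q$.

**Definition 1** Let $f_Q(x)=\mathbf E_{(u,s)\sim Q}\,sh_u(x)$. The majority vote is $B_Q=\operatorname{sign}f_Q$, with risk $R_D(B_Q)=\Pr_D(yf_Q(x)\le0)$. The moments of the margin and the C-bound are

$$\mathcal M^D_Q=\mathbf E_D\,yf_Q(x),\qquad \mathcal M^D_{Q^2}=\mathbf E_D\,f_Q(x)^2,\qquad C^D_Q=1-\frac{(\mathcal M^D_Q)^2}{\mathcal M^D_{Q^2}},$$

with $C_Q^D=1$ if $\mathcal M^D_{Q^2}=0$. Their empirical versions carry the superscript $S$. The posterior $Q$ is *aligned* on a distribution $P$ over $\mathcal U$ if $\bar Q=P$.

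### 2.2 Known guarantees

**Theorem 1 (Lacasse et al., 2007; Laviolette et al., 2011)** *If $\mathcal M^D_Q>0$, then $R_D(B_Q)\le C^D_Q$.*

A *fixed compression prior* draws $\mathbf j$ from a distribution chosen before seeing $S$, then draws a message from a distribution that may depend on $S_{\mathbf j}$.

**Theorem 2 (Bellet et al., 2014, Theorem 3 with $B=1$)** *Let $m\ge8$, and consider a fixed compression prior with $|\mathbf j|\le k<m/2$. Each of the following holds with probability at least $1-\delta$, for all aligned $Q$:*

$$|\mathcal M^D_Q-\mathcal M^S_Q|\le2\sqrt{\frac{k+\ln\frac{2\sqrt m}\delta}{2(m-k)}},\qquad|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}|\le2\sqrt{\frac{2k+\ln\frac{2\sqrt m}\delta}{2(m-2k)}}.$$

We use this theorem only for comparison. Its published form has $k/B$ and $2k/B^2$ in the numerators and is not invariant under rescaling of the voters, so we compare at $B=1$.

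## 3 Generalization of Aligned Distributions to Learned Priors

### 3.1 Prior rules and their usage

**Definition 2** A *prior rule* is chosen before the sample is drawn. For each $J\subseteq[m]$, it gives a measure $P_J$ on $\mathcal U$ that has mass at most one and depends on the sample only through $S_J$. The *learned prior* $P_S:=P_{[m]}$ must have mass one.

When $P_S$ has finite support, P-MinCq runs unchanged with $P_S$ as its vector of constraints. The other measures $P_J$ serve only in the analysis.

**Definition 3** Given $S$, a map $c:\mathcal U\to[0,1]^m$ is a *usage profile* if

$$P_J(du)\ \ge\ \prod_{i\notin J}\bigl(1-c_i(u)\bigr)\,P_S(du)\qquad\text{for every }J\subseteq[m].\tag{1}$$

Let $|c(u)|=\sum_ic_i(u)$. For a distribution $\nu$ on $\mathcal U$, let $k_S(\nu)=\inf_c\mathbf E_{u\sim\nu}|c(u)|$, where the infimum is over usage profiles. The *mean usage* is $k_S=k_S(P_S)$.

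In words, deleting example $i$ removes at most a fraction $c_i(u)$ of the weight of $u$. The profile $c\equiv1$ is always valid, so $k_S\le m$ for every rule. A profile may depend on $S$, and (1) is needed only on the observed sample.

### 3.2 Rules with small usage

**Proposition 1** *The following priors arise from prior rules with the stated mean usage.*

*(a) For a fixed compression prior, $k_S\le\mathbf E|\mathbf j|$.*

*(b) Let $\omega$ follow a fixed distribution, and let $\kappa_\omega$ select indices $\kappa_\omega(S_J)\subseteq J$ from each indexed subsample. Suppose that the selection is stable: $\kappa_\omega(S_J)=\kappa_\omega(S)$ whenever $J\supseteq\kappa_\omega(S)$. If the voter is reconstructed from $\omega$ and the selected examples, then $k_S\le\mathbf E_\omega|\kappa_\omega(S)|$.*

*(c) Let a fixed compression prior with $|\mathbf j|\le k$ be reweighted proportionally to $\exp(-\beta\sum_i\ell(u,z_i))$, where $\beta\ge0$ is fixed and $\ell$ takes values in $[0,1]$. Then $k_S\le k+\beta m$.*

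*(d) If a rule satisfies $P_{J\setminus\{i\}}\ge e^{-\beta}P_J$ for all $J$ and $i\in J$, then $k_S\le\beta m$. This holds under $\beta$-differential privacy with respect to deletions.*

*Proof* See Appendix A.2.

Case (a) is the setting of Theorem 2. In case (b), each voter may search the whole sample for its own compression set.

## 4 Generalization Guarantees under Learned Priors

### 4.1 Additive bounds on the two moments

**Theorem 3** *Fix a distribution $D$, a prior rule over $B$-bounded voters, $m\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $Q$ aligned on $P_S$ satisfies*

$$|\mathcal M^D_Q-\mathcal M^S_Q|\le2B\left(\frac{k_S}m+\sqrt{\frac{\ln(2e/\delta)}{2m}}\right).\tag{2}$$

*For each fixed odd integer $r\ge3$, with probability at least $1-\delta$, every such $Q$ satisfies*

$$|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}|\le B^2\left((r+1)\frac{k_S}m+\Bigl(1+\frac1r\Bigr)\sqrt{\frac{\ln(2^re/\delta)}{2m}}\right).\tag{3}$$

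*Proof* See Appendix A.3.

In the setting of Theorem 2, bounds (2) and (3), with $r=3$, are smaller than their counterparts whenever the latter are at most $1/2$. This is checked at the end of Appendix A.3. The rate $1/\sqrt m$ now persists up to $k_S$ of order $\sqrt m$.

For a fixed prior, a linear dependence on $k$ can be obtained by conditioning on each compression sequence, since the remaining examples are then i.i.d. This argument fails for learned priors. We replace it by an average over all hold-out splits.

### 4.2 A relative bound on the second moment

The C-bound is a ratio, so the error on the second moment matters in proportion to that moment. The next bound scales with the second moment of the *vote*, which can be tiny even when every voter takes the values $\pm B$. It also applies to posteriors that are not aligned.

**Theorem 4** *There is a universal constant $A$ with the following property. Fix $D$, a prior rule over $B$-bounded voters, $m\ge8$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior $Q$ with $\mathrm{KL}(\bar Q\|P_S)<\infty$ satisfies*

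$$|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}|\le A\left(B\sqrt{\frac{\mathcal M^S_{Q^2}K_Q}m}+B^2\,\frac{K_Q+k_S(\bar Q)\ln^2m}m\right),\tag{4}$$

*where $K_Q=\bigl(1+\mathrm{KL}(\bar Q\|P_S)\bigr)\ln^2m+\ln(1/\delta)$.*

*Proof* See Appendix A.4.

For aligned $Q$, the divergence vanishes and $k_S(\bar Q)=k_S$. As in Theorem 3, the usage does not appear under the square root.

**Corollary 1** *There is a universal constant $A'$ such that, in the setting of Theorem 4, the following holds with probability at least $1-\delta$. Every $Q$ aligned on $P_S$ with $\mu:=\mathcal M^S_Q>0$ satisfies*

$$|C^D_Q-C^S_Q|\le A'\varepsilon\qquad\text{and}\qquad R_D(B_Q)\le C^S_Q+A'\varepsilon,$$

*where*

$$\varepsilon=\min\left\{\frac B\mu\sqrt{\frac{\ln^2m+\ln\frac1\delta}m}+\frac{B^2k_S\ln^2m}{\mu^2m},\ \ \frac{B^2}{\mu^2}\left(\frac{k_S}m+\sqrt{\frac{\ln\frac e\delta}m}\right)\right\}.$$

*Proof* See Appendix A.5.

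For fixed $\delta$ and $B=1$, the empirical C-bound is therefore reliable when $\mu\gg\sqrt{(k_S+1)/m}\,\ln m$. If $k_S\ge\sqrt m$, then $\mu\gg\sqrt{k_S/m}$ suffices. Theorem 2 gives this conclusion for $\mu\gg((k+\ln m)/m)^{1/4}$, and only for fixed priors. Since the corollary is uniform in $Q$, the margin $\mu$ may be tuned on the sample.

### 4.3 Optimality

**Theorem 5** *Let $B=1$ and $m\to\infty$, and let $k=o(m)$ be a nonnegative integer. In (i) and (ii), fix $\alpha\in(0,1)$ and suppose that $L=\ln(1/\delta)$ satisfies $L\to\infty$ and $L=o(m)$. For each assertion below and all large $m$, there exist a distribution, a prior rule with $k_S\le k$ and an aligned posterior, possibly depending on $S$, for which it holds.*

*(i) With probability greater than $\delta$, $\ |\mathcal M^D_Q-\mathcal M^S_Q|\ge(1-\alpha)\bigl(2k/m+\sqrt{2L/m}\bigr)$.*

*(ii) With probability greater than $\delta$, $\ |\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}|\ge(1-\alpha)\sqrt{L/(2m)}$.*

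*(iii) Almost surely, $\ |\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}|=4\frac km\bigl(1-\frac km\bigr)$.*

*(iv) Given $k\ge1$ and $0<\mu=o(\sqrt{k/m})$, we have $\mathcal M^S_Q=\mu$ and $C^S_Q=0$, while $C^D_Q\to1$ in probability.*

*(v) With probability tending to one, $\mathcal M^S_{Q^2}=0$ and $\mathcal M^D_{Q^2}\ge\ln m/(8m)$.*

*Proof* See Appendix A.6.

By (i), bound (2) is exact up to a factor $1+o(1)$ in this regime. By (ii) and (iii), bound (3) has the optimal order. Its coefficient $4$ on the usage, obtained for $r=3$, is optimal, and so is its limiting coefficient $1$ on the sampling term. We do not claim that both can be reached at once.

Assertion (iv) gives the optimality of the margin threshold for estimating the C-bound. It says nothing about the threshold for the risk itself. By (v), some logarithmic factor is necessary in (4), even when $k=0$.

## 5 Instantiation for Nearest Neighbor Classifiers

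Bellet et al. (2014) combine $n$-nearest neighbor voters with prior weights $P_n\propto1/n$, and suggest reducing each voter by prototype selection. Consider the condensing procedure of Hart (1968) with a fixed budget $k$. Starting from the empty set and a default label, it scans the sample repeatedly in index order and stores each example that the current $n$-NN rule misclassifies. It stops after a pass with no addition, or when $k$ examples are stored.

Deleting examples that were never stored does not change this run, so Proposition 1(b) applies. If voter $n$ keeps $k_n\le k$ prototypes, then with probability at least $1-\delta$, every vote that P-MinCq can return satisfies

$$|\mathcal M^D_Q-\mathcal M^S_Q|\le\frac2m\sum_nP_nk_n+\sqrt{\frac{2\ln(2e/\delta)}m}.$$

Only the average number of prototypes matters, even if the voters together store the whole sample. For $m=10^4$, $k=100$ and $\delta=0.05$, this bound is at most $0.051$. Theorem 2 gives about $0.148$ for the same numbers, and requires the prototypes to be picked blindly.

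Our bounds are uninformative for nearest neighbor voters that keep every example. This is unavoidable in general: with atomless inputs and purely random labels, the 1-NN voter has empirical first moment $1$ and true first moment $0$.

## 6 Conclusion and Future Research

The prior of an aligned majority vote can be learned on the training sample at a cost linear in its mean usage. The resulting bounds on both moments have the optimal order, and the relative bound determines, up to a logarithm, the margin at which the empirical C-bound becomes reliable.

Three questions remain open here. We do not know the exact logarithmic factors in (4), nor whether the two optimal coefficients in (3) can be attained together. We also do not know whether the risk can be certified under learned priors at smaller margins than the C-bound.

## A Appendices

By rescaling, we assume $B=1$ throughout.

### A.1 Tools

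Besides the inequalities of Markov and Chebyshev, we use four classical facts.

- **Pinsker.** $\mathrm{kl}(a\|b):=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge2(a-b)^2$.
- **Hoeffding.** The mean of $n$ i.i.d. variables in $[-1,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/2}$.
- **Change of measure.** For bounded $F$ and distributions $\nu,P$, we have $\mathbf E_\nu F\le\mathrm{KL}(\nu\|P)+\ln\mathbf E_Pe^F$.
- **Moderate deviations.** Let $w_i$ be independent uniform signs. If $t_n\to\infty$ and $t_n=o(\sqrt n)$, then $\ln\Pr(\sum_{i\le n}w_i\ge t_n\sqrt n)=-(1+o(1))t_n^2/2$.

The first lemma averages hold-out likelihood ratios over splits, as in Wasserman et al. (2020). Testing a stable scheme on examples that it did not select is the idea of Bousquet et al. (2020). For one stable scheme and a binary loss, a sum of the same kind underlies the bound of Campi and Garatti (2023) and its proof by Paccagnan and Tirlea (2026). We use the convention $0\cdot\infty=0$.

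**Lemma 1** *Let $\theta\in(0,1)$, and let $g_u:\mathcal Z\to[0,\infty]$ satisfy $\mathbf E_Dg_u\le1$ for every $u$. There is a random variable $W\ge0$ with $\mathbf EW\le1$ such that, for every sample and every usage profile $c$ on it,*

$$\mathbf E_{u\sim P_S}\prod_{i=1}^m\Bigl(\theta+(1-\theta)(1-c_i(u))\,g_u(z_i)\Bigr)\le W.$$

*Proof* Define

$$W=\sum_{J\subseteq[m]}\theta^{|J|}(1-\theta)^{m-|J|}\int\prod_{i\notin J}g_u(z_i)\,P_J(du).$$

Given $S_J$, the measure $P_J$ is fixed and the other examples are i.i.d. By Tonelli's theorem, each integral has expectation at most one. The coefficients sum to one, so $\mathbf EW\le1$. By (1),

$$W\ge\int\sum_J\theta^{|J|}\prod_{i\notin J}\Bigl((1-\theta)(1-c_i(u))g_u(z_i)\Bigr)P_S(du).$$

The sum inside the integral is the expansion of the stated product. ∎

Since $W$ does not depend on $c$, the bounds below hold for all profiles on a single event. We may therefore take the infimum over profiles.

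**Lemma 2** *The measures $P_J^{\otimes r}$ form a prior rule on $\mathcal U^r$. Its usage under $\nu^{\otimes r}$ is at most $r\,k_S(\nu)$. Appending an independent uniform sign to each description preserves every profile.*

*Proof* Inequalities between nonnegative measures are preserved by products. Hence $1-\prod_{a=1}^r(1-c_i(u_a))$ is a profile for the product rule, and it is at most $\sum_ac_i(u_a)$. For the last claim, take the product of (1) with the uniform distribution on signs. ∎

### A.2 Proof of Proposition 1

(a) Let $\Pi_J$ be the law of the description, restricted to the event that all indices of $\mathbf j$ lie in $J$. It depends only on $S_J$, and $\Pi_J=\mathbf 1[\mathbf j\subseteq J]\,\Pi_S$. Thus $c_i(u)=\mathbf 1[i\in\mathbf j]$ is a profile.

(b) Let $P_J$ be the law of $u=(\omega,\kappa,S_\kappa)$ with $\kappa=\kappa_\omega(S_J)$. Every $\omega$ with $\kappa_\omega(S)\subseteq J$ produces the same description on $S_J$ as on $S$. Thus $c_i(u)=\mathbf 1[i\in\kappa]$ is a profile.

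(c) With $\Pi_J$ as in (a), let

$$P_J(du)=Z_J^{-1}\exp\Bigl(-\beta\sum_{i\in J}\ell(u,z_i)\Bigr)\Pi_J(du),$$

where $Z_J$ is the normalizing constant, and let $P_J=0$ if $\Pi_J=0$. Since $\Pi_J\le\Pi_S$ and $\ell\le1$, we have $Z_J\le e^{\beta(m-|J|)}Z_{[m]}$. Since $\ell\ge0$, it follows that

$$P_J\ge e^{-\beta(m-|J|)}\,\mathbf 1[\mathbf j\subseteq J]\,P_S.$$

Take $c_i=1$ for $i\in\mathbf j$, and $c_i=1-e^{-\beta}\le\beta$ otherwise.

(d) Deleting examples one at a time gives (1) with $c_i=1-e^{-\beta}$. ∎

### A.3 Proof of Theorem 3

Lemma 1 uses the same $\theta$ for all voters, whatever their true means. The next lemma shows that one value suffices to reach Hoeffding's exponent. For $t>0$, put

$$\Phi_t(a,b)=a\ln(1+t/b)-\ln(1+t).$$

**Lemma 3** *For every $\epsilon\in(0,1)$ there is $t>0$ such that $\Phi_t(a,b)\ge2\epsilon(a-b)$ whenever $b>0$ and $b+\epsilon\le a\le1$.*

*Proof* Let $F(b)=\mathrm{kl}(b+\epsilon\|b)$ on $(0,1-\epsilon]$. We have $F\to\infty$ at $0$ and $F'\to+\infty$ at $1-\epsilon$. So $F$ has an interior minimizer $b_0$. Set

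$$a_0=b_0+\epsilon,\qquad t=\frac\epsilon{1-a_0},\qquad G(b)=\Phi_t(b+\epsilon,b).$$

Direct computation gives

$$\Phi_t(a,b)=\mathrm{kl}(a\|b)-\mathrm{kl}\Bigl(a\Big\|\frac{b+t}{1+t}\Bigr),\qquad\frac{b_0+t}{1+t}=a_0.$$

Hence $G\le F$ with equality at $b_0$, and so $G'(b_0)=F'(b_0)=0$.

We claim that $b_0$ minimizes $G$. Write $G(b)+\ln(1+t)=(b+\epsilon)/H(b)$, where

$$H(b)=\frac1{\ln(1+t/b)}=\frac1t\int_0^1b^{1-v}(b+t)^v\,dv.$$

The function $H$ is positive, and it is concave because weighted geometric means are concave. Let $\gamma=a_0/H(b_0)$. The convex function $b+\epsilon-\gamma H(b)$ vanishes at $b_0$. Its derivative also vanishes there, because $G'(b_0)=0$. It is therefore nonnegative, which proves the claim. By Pinsker's inequality, $G\ge F(b_0)\ge2\epsilon^2$ on $(0,1-\epsilon]$.

Now let $\sigma=\ln(1+t/(1-\epsilon))$. Concavity of the logarithm gives $\ln(1+t)\ge(1-\epsilon)\sigma$. Thus

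$$2\epsilon^2\le G(1-\epsilon)=\sigma-\ln(1+t)\le\epsilon\sigma,$$

and $\sigma\ge2\epsilon$. For $a,b$ as in the statement we have $b\le1-\epsilon$, so

$$\Phi_t(a,b)=G(b)+(a-b-\epsilon)\ln(1+t/b)\ge2\epsilon^2+2\epsilon(a-b-\epsilon)=2\epsilon(a-b).\qquad∎$$

**Lemma 4** *Let $N\ge2$ and $\phi^1,\dots,\phi^N:\mathcal U\times\mathcal Z\to[0,1]$. For any prior rule, with probability at least $1-\delta$,*

$$\mathbf E_{u\sim P_S}\max_{n\le N}\bigl(\mathbf E_S\phi^n_u-\mathbf E_D\phi^n_u\bigr)\le\frac{k_S}m+\sqrt{\frac{\ln(eN/\delta)}{2m}}.$$

*Proof* Let $L=\ln(N/\delta)\ge\ln2$ and $\epsilon=\sqrt{L/(2m)}$. The claim is trivial if $\epsilon\ge1$. Otherwise, take $t$ from Lemma 3 and let $\theta=1/(1+t)$.

For each $n$, let $b^n_u=\mathbf E_D\phi^n_u$, and let $W^n$ be given by Lemma 1 for $g_u=\phi^n_u/b^n_u$, with $0/0=0$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_nW^n\le N/\delta=e^{2m\epsilon^2}.$$

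We work on this event. Fix a profile $c$ and define

$$a^n_u=\frac1m\sum_i(1-c_i(u))\phi^n_u(z_i),\qquad d_u=\max_n(a^n_u-b^n_u).$$

For $v\in[0,1]$ and $b>0$,

$$\theta+(1-\theta)\frac vb=\frac{1+tv/b}{1+t}\ge\frac{(1+t/b)^v}{1+t}.$$

So if $b_u^n>0$, the product in Lemma 1 is at least $\exp(m\Phi_t(a^n_u,b^n_u))$. When $a^n_u-b^n_u\ge\epsilon$, Lemma 3 shows that it is at least $\exp(2m\epsilon(a^n_u-b^n_u))$. This conclusion also holds if $b^n_u=0$, because the product is then infinite. Summing over $n$ gives

$$\mathbf E_{u\sim P_S}\,e^{2m\epsilon(d_u-\epsilon)}\,\mathbf 1[d_u\ge\epsilon]\le1.$$

Since $v\le e^{v-1}$, we obtain $2m\epsilon\,\mathbf E_{P_S}(d_u-\epsilon)_+\le1/e$. Therefore

$$\mathbf E_{P_S}d_u\le\epsilon+\frac1{2em\epsilon}=\frac{L+1/e}{\sqrt{2mL}}\le\sqrt{\frac{L+1}{2m}},$$

where the last step uses $2/e+1/(e^2\ln2)<1$. Finally, $\mathbf E_S\phi^n_u\le a^n_u+|c(u)|/m$. Taking the infimum over $c$ completes the proof. ∎

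**Proof of (2).** If $Q$ is aligned, then

$$|\mathcal M^S_Q-\mathcal M^D_Q|\le\mathbf E_{u\sim P_S}\bigl|\mathbf E_S\,yh_u(x)-\mathbf E_D\,yh_u(x)\bigr|.$$

Apply Lemma 4 to the two functions $(1\pm yh_u(x))/2$. ∎

**Proof of (3).** For $\xi\in[-1,1]^r$, let

$$U(\xi)=\frac1{r(r-1)}\sum_{a\ne b}\xi_a\xi_b.$$

This function is multilinear, so its extrema are attained at sign vectors. There it equals $((\sum_a\xi_a)^2-r)/(r(r-1))$. As $r$ is odd, $U$ takes values in $[-1/r,1]$. Moreover, if the pairs $(u_a,s_a)$ are drawn independently from $Q$, then

$$\mathbf E\,U\bigl(s_1h_{u_1}(x),\dots,s_rh_{u_r}(x)\bigr)=f_Q(x)^2.$$

For each $s\in\{-1,1\}^r$ with $s_1=1$, consider the two functions

$$\phi^s=\frac{1+rU(s_1h_{u_1}(x),\dots,s_rh_{u_r}(x))}{r+1}\qquad\text{and}\qquad1-\phi^s.$$

These are $N=2^r$ functions on $\mathcal U^r\times\mathcal Z$ with values in $[0,1]$. Since $U$ is even, they cover every sign vector and both directions of deviation.

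For aligned $Q$, the tuple $(u_1,\dots,u_r)$ has law $P_S^{\otimes r}$. Hence $|\mathcal M^S_{Q^2}-\mathcal M^D_{Q^2}|$ is at most $(r+1)/r$ times the left-hand side of Lemma 4 for the product rule. By Lemma 2, that rule has mean usage at most $rk_S$, which gives (3). ∎

**Comparison with Theorem 2.** Let $p=k/m$ and $q=\sqrt{\ln(2e/\delta)/(2m)}$, and write the first bound of Theorem 2 as $2v$. Since $\sqrt m>e$, we have $v^2>p/2+q^2$. If $2v\le1/2$, then $q\le1/4$ and

$$p+2q\le\tfrac18-2q^2+2q\le\tfrac12.$$

Thus $(p+q)^2=q^2+p(p+2q)<v^2$. For the second moment, replace $k$ by $2k$ and use $\frac43\sqrt{\ln(8e/\delta)}\le2\sqrt{\ln(2e/\delta)}$.

### A.4 Proof of Theorem 4

We first derive a relative inequality for a single function.

**Lemma 5** *Fix a prior rule, $\psi:\mathcal U\times\mathcal Z\to[-1,1]$ and $\eta\in(0,1]$. With probability at least $1-\delta$, every distribution $\nu$ on $\mathcal U$ satisfies*

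$$\bigl|\mathbf E_{u\sim\nu}(\mathbf E_S\psi_u-\mathbf E_D\psi_u)\bigr|\le\eta\,\mathbf E_{u\sim\nu}\mathbf E_D|\psi_u|+\frac{4k_S(\nu)}m+\frac{\mathrm{KL}(\nu\|P_S)+\ln(2/\delta)}{\eta m}.$$

*Proof* Let $q_u=e^{\eta\psi_u}/\mathbf E_De^{\eta\psi_u}$, which lies in $[e^{-2\eta},e^{2\eta}]$. Apply Lemma 1 with $\theta=e^{-2\eta}$ and $g_u=(q_u-\theta)/(1-\theta)$. By the weighted arithmetic–geometric mean inequality, the $i$th factor satisfies

$$(1-c_i)q_u(z_i)+c_i\theta\ge q_u(z_i)^{1-c_i}\theta^{c_i}\ge q_u(z_i)e^{-4\eta c_i}.$$

Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\ln\mathbf E_De^{\eta\psi_u}\le\eta\mathbf E_D\psi_u+\eta^2\mathbf E_D|\psi_u|$. Consequently,

$$\mathbf E_{u\sim P_S}\exp\Bigl(\eta m\bigl[\mathbf E_S\psi_u-\mathbf E_D\psi_u-\eta\mathbf E_D|\psi_u|\bigr]-4\eta|c(u)|\Bigr)\le W.$$

With probability at least $1-\delta/2$ we have $W\le2/\delta$. The change of measure inequality, followed by the infimum over $c$, gives one direction. The same argument for $-\psi$ gives the other. ∎

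Applied to products of two voters, Lemma 5 would involve the size of the voters rather than that of the vote. We therefore split $f_Q^2$ according to the magnitude of $f_Q$. A piece that needs many voters will have a proportionally small range, so that all pieces incur the same usage cost. Approximating a vote by sampled voters is classical (Schapire et al., 1998). Sampling at several scales is an idea used for restricted isometries, for instance by Haviv and Regev (2016).

Set

$$T=\lceil\log_4m\rceil,\qquad\Lambda=\lceil\ln(6Tm)\rceil,\qquad n_j=8\Lambda4^j,\qquad R_j=16\cdot4^{-j}\qquad(1\le j\le T).$$

**Lemma 6** *There are functions $\psi_j:[-1,1]^{3n_j}\to[-R_j,R_j]$, depending only on $m$, with the following property. If their arguments are i.i.d. from any distribution on $[-1,1]$ with mean $f$, then*

$$\Bigl|f^2-\sum_{j=1}^T\mathbf E\psi_j\Bigr|\le\frac5m,\qquad\sum_{j=1}^T\mathbf E|\psi_j|\le4f^2+\frac1m.$$

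*Proof* Take three independent i.i.d. sequences, and let $X_j,Y_j,Z_j$ be the means of their first $n_j$ terms. Let $\tau$ be the first $j\le T$ with $|X_j|>2^{-j}$, and let $\tau=\infty$ if there is none. Define

$$\psi_j=\mathbf 1[\tau=j]\;\mathrm{clip}_{[-R_j,R_j]}(Y_jZ_j).$$

This depends only on the first $n_j$ terms of each sequence. At most one $\psi_j$ is nonzero, so $\sum_j|\psi_j|\le1$ always.

Let $\mathcal G$ be the event that, for every $j\le T$, all of $X_j,Y_j,Z_j$ are within $2^{-j-1}$ of $f$. By Hoeffding's inequality, $\Pr(\mathcal G^c)\le6Te^{-\Lambda}\le1/m$.

Suppose that $\mathcal G$ holds and $\tau=j$. Then $|f|>2^{-j-1}$. Also $|f|\le3\cdot2^{-j}$: this is trivial for $j=1$, and follows from $|X_{j-1}|\le2^{1-j}$ for $j>1$. Hence

$$|Y_j|,|Z_j|\le\min\{2|f|,\ 4\cdot2^{-j}\}.$$

No clipping occurs, and $|\psi_j|\le4f^2$. This proves the second inequality.

By independence, the unclipped sum $\sum_j\mathbf 1[\tau=j]Y_jZ_j$ has expectation $f^2\Pr(\tau\le T)$. Clipping changes this sum only on $\mathcal G^c$, and by at most one. Finally, if $\mathcal G$ holds and $\tau=\infty$, then $|f|\le\frac32\,2^{-T}$. Thus $f^2\Pr(\tau=\infty)\le9/(4m)+1/m$, and the total error is below $5/m$. ∎

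**Proof of (4).** Let $\delta'=\delta/(T(T+1))$ and $r_j=3n_j$. Append uniform signs to the descriptions and take the $r_j$-fold product rule of Lemma 2. Apply Lemma 5 to this rule, at level $\delta'$, with the function

$$R_j^{-1}\psi_j\bigl(s_1h_{u_1}(x),\dots,s_{r_j}h_{u_{r_j}}(x)\bigr).$$

Do so for every $j\le T$ and every $\eta\in\{2^{-3},2^{-4},\dots,2^{-3-T}\}$. All the resulting inequalities hold together with probability at least $1-\delta$.

Fix $Q$, and write $k=k_S(\bar Q)$ and $I=1+\mathrm{KL}(\bar Q\|P_S)$. At scale $j$, take $\nu=Q^{\otimes r_j}$. Its usage is at most $r_jk$. Its divergence from the product prior is at most $r_jI$, since each sign contributes at most $\ln2$. Note that

$$\sum_jR_jr_j=384\,T\Lambda,\qquad\sum_jR_j\le6.$$

Multiply the inequality at scale $j$ by $R_j$, sum over $j$, and use Lemma 6 at each input $x$ with $f=f_Q(x)$. For $\Delta=|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}|$, this gives

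$$\Delta\le\frac{10}m+\eta\Bigl(4\mathcal M^D_{Q^2}+\frac1m\Bigr)+\frac{1536\,T\Lambda k}m+\frac{384\,T\Lambda I+6\ln(2/\delta')}{\eta m}.$$

Now $T\Lambda=O(\ln^2m)$, $\ \mathcal M^D_{Q^2}\le\mathcal M^S_{Q^2}+\Delta$ and $4\eta\le1/2$. So, for a universal constant $A_1$,

$$\Delta\le8\eta\,\mathcal M^S_{Q^2}+A_1\Bigl(\frac{k\ln^2m}m+\frac{K_Q}{\eta m}\Bigr).$$

Let $\eta^*=\frac18\min\bigl\{1,\sqrt{K_Q/(m\mathcal M^S_{Q^2})}\bigr\}$, with $\eta^*=1/8$ if $\mathcal M^S_{Q^2}=0$. Since $K_Q\ge1$ and $\mathcal M^S_{Q^2}\le1$, we have $\eta^*\ge1/(8\sqrt m)\ge2^{-3-T}$. The grid therefore contains some $\eta\in[\eta^*/2,\eta^*]$, and this choice gives (4). ∎

### A.5 Proof of Corollary 1

Apply (2), (3) with $r=3$, and (4), each at level $\delta/3$. Let $\Delta_1$ and $\Delta_2$ be the absolute deviations of the two moments. Put

$$v_D=\sqrt{\mathcal M^D_{Q^2}},\qquad\rho_D=\mathcal M^D_Q/v_D\in[-1,1],$$

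with $\rho_D=0$ if $v_D=0$. Define $v_S$ and $\rho_S$ likewise, so that $\mu\le v_S\le1$. We have

$$v_S(\rho_S-\rho_D)=\mathcal M^S_Q-\mathcal M^D_Q+\rho_D(v_D-v_S),\qquad|v_D-v_S|\le\Delta_2/v_S.$$

Therefore

$$|\rho_S-\rho_D|\le\frac{\Delta_1}{v_S}+\frac{\Delta_2}{v_S^2}.$$

By (2) and (3), this is at most a constant times the second expression in $\varepsilon$. By (2) and (4), it is at most a constant times the sum of the first expression and $K_Q/(m\mu^2)$. If this extra term is at most one, it is bounded by its square root, which is part of the first expression. Otherwise the first expression exceeds one, and we use $|\rho_S-\rho_D|\le2$.

Hence $|\rho_S-\rho_D|\le A_2\varepsilon$ for a universal constant $A_2$, and

$$|C^D_Q-C^S_Q|=|\rho_S^2-\rho_D^2|\le2A_2\varepsilon.$$

If $\mathcal M^D_Q>0$, the risk bound follows from Theorem 1. Otherwise $0<\rho_S\le A_2\varepsilon$, so $C^S_Q+A_2\varepsilon\ge1-\rho_S^2+\rho_S\ge1$, and the risk bound is trivial. ∎

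### A.6 Proof of Theorem 5

All labels are $+1$. In (i)–(iv), the input is $x=(v,w)$, where $v$ is uniform on $[0,1]$ and $w$ is an independent uniform sign. In these four cases, the posterior gives every voter the sign $+1$.

In (i) and (iv), the rule selects the $k$ examples with the smallest values of $v$, breaking ties by index, or all examples if there are fewer than $k$. This selection is stable, so $k_S\le k$. Let $V$ be the $k$th smallest value of $v$ in $S$, with $V=0$ if $k=0$.

(i) Use a single voter. It equals $+1$ on the selected inputs, $-1$ on the other inputs with $v<V$, and $w$ elsewhere. Then

$$\mathcal M^S_Q-\mathcal M^D_Q=\frac km+V+\frac\Sigma m,$$

where $\Sigma$ is a sum of $m-k$ independent uniform signs and is independent of $V$. For $k\ge1$,

$$\Pr\Bigl(V>\frac{k-1}m\Bigr)=\Pr\Bigl(\mathrm{Bin}\bigl(m,\tfrac{k-1}m\bigr)\le k-1\Bigr)\ge\frac12,$$

because a binomial variable with an integer mean has that mean as a median. For $k=0$ the event on the left is certain. By moderate deviations, $\Sigma\ge(1-\alpha/2)\sqrt{2mL}$ with probability greater than $2\delta$ for large $m$. Since $1/m=o(\sqrt{L/m})$, the claim follows.

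(ii) Use the single data-independent voter $(1+w)/2$. The deviation of the second moment is $|\sum_iw_i|/(2m)$, and moderate deviations give the claim.

(iii) Use the uniform prior on the $k$-element subsets of $[m]$. Each voter equals $-1$ on its compression inputs and $+1$ elsewhere. Almost surely, $f_Q=1-2k/m$ on the sample and $f_Q=1$ off the sample. The deviation is $1-(1-2k/m)^2$.

(iv) Use a single voter, equal to $1$ on the unselected inputs with $v<V$ and to $\mu$ elsewhere. It equals $\mu$ on the whole sample, so $\mathcal M^S_Q=\mu$ and $C^S_Q=0$. On the other hand,

$$1-C^D_Q\le\frac{(V+\mu)^2}V\le2V+\frac{2\mu^2}V.$$

We have $\mathbf EV=k/(m+1)\to0$. For $t\in(0,1)$, Markov's inequality gives

$$\Pr(V\le tk/m)=\Pr\bigl(\mathrm{Bin}(m,tk/m)\ge k\bigr)\le t.$$

Since $\mu^2=o(k/m)$, both $V$ and $\mu^2/V$ tend to zero in probability.

(v) Let the input be uniform on $\{0,1\}^d$, where $N=2^d\in[4m/\ln m,\,8m/\ln m)$. Take the uniform prior on the characters $h_u(x)=(-1)^{u\cdot x}$, so that $k_S=0$. The expected number of inputs absent from the sample is $N(1-1/N)^m$, which tends to infinity. The indicators of absence are pairwise negatively correlated. By Chebyshev's inequality, some input $x_0$ is therefore absent with probability tending to one.

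Give voter $u$ the sign $h_u(x_0)$. This posterior is aligned, and orthogonality of the characters gives $f_Q(x)=\mathbf 1[x=x_0]$. Thus $\mathcal M^S_{Q^2}=0$ and $\mathcal M^D_{Q^2}=1/N\ge\ln m/(8m)$. ∎
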